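# When Is the Error Floor in CP Tensor Factor Models Irreducible?

Claude

*Autonomous unpublished manuscript*

## Abstract

CP tensor factor models summarize array-valued time series whose errors may be cross-sectionally dependent. Chen, Han and Yu (2024) estimate a loading vector of length $d_k$ from $T$ observations at the rate $\sqrt{d_k/(\lambda T)}+1/\lambda$, where $\lambda$ is the smallest factor strength, and they describe the second term as irreducible. For a fixed number of light-tailed, possibly dependent factors, we determine exactly when this is so. The term is unavoidable if and only if the factor is masked by an independent Gaussian component, in a sense that differs between matrices and higher-order tensors. For every other factor we remove the term and attain the rate that would be optimal if the factors were observed. The errors may be non-Gaussian and dependent in both the cross-section and time. For heavier-tailed non-Gaussian factors, we replace $1/\lambda$ by any fixed power of it. When no factor is masked and the errors are independent over time, we also obtain confidence intervals that need no upper bound on $T$ and no estimate of the error covariance.

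## 1 Introduction

Many economic data sets record, at each date, an array indexed by several categories, such as exporters, importers and products. A canonical polyadic (CP) factor model explains the array by a few scalar factors, each with one loading vector per mode. These vectors involve no choice of rotation and are interpreted directly, so their accuracy matters.

Existing methods separate factors from errors in different ways. Chang et al. (2023), Han et al. (2024) and Chang et al. (2026) use lagged covariances. The last of these allows correlated factors and general linearly independent loadings, but all three need serially correlated factors and serially uncorrelated errors. Babii et al. (2022) assume orthogonal loadings. Ouyang and Yuan (2023) and Ye and Yau (2026) assume errors with independent entries.

Chen, Han and Yu (2024), henceforth CHY, allow serially uncorrelated factors, non-orthogonal loadings and an unknown error covariance with bounded spectrum. Their main result (Theorem 4.2 and Remark 4.3) bounds the error of each loading vector by

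$$O_P\Big(\sqrt{\frac{d_k}{\lambda T}}+\frac1\lambda\Big).\tag{1}$$

The second term does not decrease with $T$, and we call it the floor. It dominates when $T\gg d_k\lambda$, and it can distort inference as soon as $T$ is comparable to $\lambda$.

This paper improves (1) when the number of factors is fixed. We make three contributions.

First, we remove the floor for every light-tailed factor that is not *masked* (Definition 2.1), even if other factors are. We need no near-orthogonality, eigengap or bound on the ratio of factor strengths. We also allow serially dependent errors, which CHY leave open.

Second, we prove asymptotic normality with no upper bound on $T$, and we give feasible confidence intervals.

Third, we prove that no estimator removes the floor for a masked factor. This determines the minimax rate for every centered light-tailed factor distribution when the strengths are comparable.

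Several of our tools have precedents. Identification through non-normality goes back at least to Reiersøl (1950). Ben-Moshe (2021) characterizes its failure in errors-in-variables regression by a Gaussian component that can be moved into the errors, and our lower bound uses the same mechanism. Gaussian directions, as defined below, come from non-Gaussian component analysis (Blanchard et al., 2006). Bonhomme and Robin (2009) and Huang, Lu and Boudt estimate factor models from higher cumulants. Yeredor (2000) and Goyal et al. (2014) use derivatives of the log characteristic function.

Our finite-order bias reduction parallels that of Mackey et al. (2018) and Jin et al. (2025) for partially linear regression. Using zeros of a transform to cancel independent summands is also known; see Xiao et al. (2026). The matrix pencil is Jennrich's method (Leurgans et al., 1993). What is new here is the exact condition for dependent factors in the CP model, together with the rates and inference under it.

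Section 2 describes the model, Section 3 the estimator and Section 4 the results. Section 5 concludes. All proofs are in the appendices.

### 1.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\times_k$ for the mode-$k$ product and $\mathrm{mat}_k$ for the mode-$k$ unfolding. A tensor is identified with its vectorization. For unit vectors, $\mathrm{dist}(a,b)=\|aa^\top-bb^\top\|$ is the sine of their angle. The $j$th coordinate vector is $\iota_j$, and $\mathbf i=\sqrt{-1}$. We set $\lambda^{-\infty}=0$. "W.h.p." means with probability tending to one as $T\to\infty$.

## 2 Model

For $K\ge2$ and $t\le T$ we observe

$$\mathcal Y_t=\sum_{i=1}^r w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t\in\mathbb R^{d_1\times\cdots\times d_K},$$

where $w_i>0$, $\|a_{ik}\|=1$ and $\mathbb Ef_{it}^2=1$. In vector form this is $y_t=AWF_t+e_t\in\mathbb R^d$, with $d=\prod_kd_k$ and $W=\mathrm{diag}(w_i)$. Put $A_k=(a_{1k},\dots,a_{rk})$, $\lambda_i=w_i^2$ and $\lambda=\min_i\lambda_i$.

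The integers $r$ and $K$ are fixed and known. The law of $F_t$ is fixed and unknown. We let $F$ have this law, with covariance $\Sigma_F$ and transform $M_F(\omega)=\mathbb Ee^{\omega^\top F}$. The dimensions, loadings, strengths and error distribution may change with $T$.

**Definition 2.1.** A nonzero $u\in\mathbb R^r$ is a *Gaussian direction* if $u^\top F$ is Gaussian and independent of the regression residual

$$S=F-\Sigma_Fu\,(u^\top F)/(u^\top\Sigma_Fu).$$

Let $\mathcal S_i$ be the set of $u$ with $u_i\ne0$ that have at most one other nonzero entry if $K=2$, and no other nonzero entry if $K\ge3$. Factor $i$ is *masked* if $\mathcal S_i$ contains a Gaussian direction.

**Remark 2.1.** Among independent factors, the masked ones are exactly the Gaussian ones. Dependence changes this in both directions. Let $g_1,g_2$ be standard normal and let $s$ be a random sign, all independent.

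- If $F=(g_1,sg_1)$, both factors are Gaussian, but neither is masked.
- If $F=(s+g_1,s+g_2)/\sqrt2$, neither factor is Gaussian, but $(1,-1)$ is a Gaussian direction. Both factors are masked for $K=2$, and neither is masked for $K\ge3$.

## 3 Estimation

Let $I_1$ and $I_2$ be the first and last $n=\lfloor(T-\sqrt T)/2\rfloor$ dates. The first block supplies rough projections. Let $(\hat\lambda_j,\hat u_j)$, $j\le r$, be the leading eigenpairs of $n^{-1}\sum_{I_1}y_ty_t^\top$, and put

$$B=(\hat\lambda_1^{-1/2}\hat u_1,\dots,\hat\lambda_r^{-1/2}\hat u_r).$$

Let $U_k$ contain the $r$ leading left singular vectors of $(\mathrm{mat}_k\hat u_1,\dots,\mathrm{mat}_k\hat u_r)$.

On the second block, set $x_t=B^\top y_t$. For $\zeta\in\mathbb C^r$, define

$$\hat M(\zeta)=\frac1n\sum_{I_2}e^{\zeta^\top x_t},\qquad \hat\mu(\zeta)=\frac{1}{n\hat M(\zeta)}\sum_{I_2}y_te^{\zeta^\top x_t}.$$

With $Q=WA^\top B$, the population version of the tilted mean $\hat\mu(\zeta)$ is

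$$AW\,\frac{\nabla M_F(Q\zeta)}{M_F(Q\zeta)}+\nu(\zeta),$$

where $\nu$ is a tilted mean of the errors. The first term is a CP tensor with the true loadings, and it can have poles at zeros of $M_F$. The second varies slowly, because $\|B\|\lesssim\lambda^{-1/2}$. Differencing therefore shrinks $\nu$, and a contour integral removes it.

For a finite order $m\ge1$, let $Z_m=\{0,\mathbf i,\dots,m\mathbf i\}$. Let $Z_\infty$ be the unit circle. For a function $g$ of $z\in Z_m$, define

$$\mathcal D_mg=(\mathrm{Re}+\mathrm{Im})\sum_{j=0}^m(-1)^{m-j}\binom mjg(j\mathbf i),\qquad \mathcal D_\infty g=\mathrm{Re}\,\frac1{2\pi\mathbf i}\oint_{|z|=1}g(z)\,dz.$$

Fix an integer $L$ and the grid $\mathcal G=\{v\in L^{-1}\mathbb Z^r:\|v\|\le L\}$. The *slices of order $m$* are

$$\hat\theta(v)=\hat\rho(v)\,\mathcal D_m[\hat\mu(zv)],\qquad \hat\rho(v)=\Big(\min_{z\in Z_m}|\hat M(zv)|-\frac1L\Big)_+,\qquad v\in\mathcal G,$$

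with $\hat\theta(v)=0$ when $\hat\rho(v)=0$.

A *draw* $p=(p_0,p_3,\dots,p_K)$ consists of independent uniform unit vectors $p_0\in\mathbb R^{\mathcal G}$ and $p_\ell\in\mathbb R^r$. It defines a tensor and an $r\times r$ matrix,

$$\Theta^p=\sum_vp_{0v}\hat\theta(v),\qquad N^p=\Theta^p\times_1U_1^\top\times_2U_2^\top\times_{\ell\ge3}(U_\ell p_\ell)^\top.$$

Given a draw $q$ and $g,h\in\mathbb R^r$, we estimate a mode-$k$ loading by normalizing

$$\Theta^q\times_{\ell\ne k}\hat b_\ell^\top,\qquad \hat b_1=U_1g,\quad \hat b_2=U_2h,\quad \hat b_\ell=U_\ell q_\ell\ \ (\ell\ge3).\tag{2}$$

**Algorithm 1 (Initialization).** Use the slices of order one.

1. Generate $\lceil\log T\rceil$ independent pairs of draws $(p,q)$. Keep the pair with the largest score $|\det N^q\cdot\mathrm{Disc}|$, where $\mathrm{Disc}$ is the discriminant of the degree-$r$ polynomial $\tau\mapsto\det(N^p-\tau N^q)$.
2. For each root $\hat\tau_i$, take unit left and right null vectors $\bar g_i,\bar h_i$ of $N^p-\hat\tau_iN^q$.
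3. Compute $\hat a_{ik}^{\rm init}$ from (2) with $(\bar g_i,\bar h_i)$, and store $\bar N=N^q$.

**Algorithm 2 (Refinement).** Use the slices of order $m$ and one new pair $(p,q)$. For each $i$:

1. Let $h_i$ minimize $\|(s_1N^p+s_2N^q)h\|$ over $s_1^2+s_2^2=1$ and $\|\bar N(h-\bar h_i)\|\le1$.
2. Obtain $g_i$ in the same way from $\bar g_i$ and the transposed matrices.
3. Compute $\hat a_{ik}$ from (2) with $(g_i,h_i)$.

If a step is undefined, the output is arbitrary.

## 4 Theory

**Assumption 4.1.** The process $(e_t)$ is centered, strictly stationary and independent of $(F_t)$. Its $\beta$-mixing coefficient at lag $s$ is at most $c_1e^{-c_2s}$. For some $\vartheta\in(0,2]$ and all unit $u$, $\mathbb P(|u^\top e_t|>x)\le c_1\exp(-c_2x^\vartheta)$.

**Assumption 4.2.** The process $(F_t)$ is strictly stationary and $\Sigma_F\succ0$. Its $\alpha$-mixing coefficients satisfy $\sum_s\alpha(s)^{1/2}\le c_1$. For some $\gamma>0$, $\mathbb P(\|F\|>x)\le c_1\exp(-c_2x^\gamma)$.

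**Assumption 4.3.** The smallest singular value of each $A_k$ is at least $c_0>0$, and

$$\lambda\ge C_*\Big(1+\frac{d\log(dT)(\log T)^{1+2/\vartheta}}T\Big).$$

Assumption 4.1 covers the linear error processes of CHY when they are identically distributed over time. CHY state that factors and errors are uncorrelated, but their proofs apply the error assumptions conditionally on the factors. We assume independence explicitly, and our method relies on it. Up to a constant, the strength condition holds whenever the initialization bound in Theorem 4.1 of CHY is informative.

In Theorems 4.1–4.3, $m$ and $L\ge L_0$ are fixed, where $L_0$ depends only on $m$ and the law of $F$. Constants $c,C$ may depend on $r,K,m,L$, this law and the constants in the assumptions other than $C_*$. We then take $C_*$ sufficiently large.

The initial estimator already attains (1).

**Theorem 4.1.** Under Assumptions 4.1–4.3, after one relabeling common to all modes,

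$$\mathrm{dist}(\hat a^{\rm init}_{ik},a_{ik})=O_P\Big(\sqrt{\frac{d_k}{\lambda_iT}}+\frac1{\sqrt{\lambda_i\lambda}}\Big)\qquad\text{for all }i,k.$$

Our main result concerns the refined estimator, with the same labels.

**Theorem 4.2.** Suppose Assumptions 4.1–4.3 hold, and fix $i$.

(i) Let $m=\infty$ and $\gamma>1$. If $\vartheta<1$, assume also that $\lambda\ge C_*(\log T)^{2/\vartheta}$. If factor $i$ is not masked, then for every $k$,

$$\mathrm{dist}(\hat a_{ik},a_{ik})=O_P\Big(\sqrt{\frac{d_k}{\lambda_iT}}\Big).$$

(ii) Let $m<\infty$, with any $\gamma$ and $\vartheta$. If $u^\top F$ is non-Gaussian for every $u\in\mathcal S_i$, then for every $k$,

$$\mathrm{dist}(\hat a_{ik},a_{ik})=O_P\Big(\sqrt{\frac{d_k}{\lambda_iT}}+\frac1{\sqrt{\lambda_i\lambda^m}}\Big).$$

**Remark 4.1.** Take $K=2$, $d_1=d_2=D$, $T=D^2$ and all $\lambda_i\asymp D^{1/2}$. Then (1) gives $D^{-1/2}$, while Theorem 4.2 gives $D^{-3/4}$. For $\vartheta\ge1$, part (i) gives consistency even when $\lambda$ is a large constant, in which case (1) does not tend to zero. For $K\ge3$, part (ii) asks only that $f_{it}$ be non-Gaussian. Its second term is negligible if $\lambda\ge T^{\delta}$ and $m\ge1/\delta$.

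**Remark 4.2.** One need not know which factors are masked. Let $\ell_T\to\infty$ slowly, and return to $\hat a^{\rm init}_{ik}$ whenever the two estimates are more than $\ell_T\{\sqrt{d_k/(\hat\lambda_rT)}+1/\hat\lambda_r\}$ apart. Since $\hat\lambda_r\asymp\lambda$ w.h.p., this rule retains Theorem 4.2 when it applies and is always within a factor $\ell_T$ of (1).

We turn to inference. Let $\Sigma_e=\mathrm{Cov}(e_t)$, and sign each estimate so that its inner product with $a_{ik}$ is nonnegative.

**Theorem 4.3.** Suppose the hypotheses of Theorem 4.2(i) hold for every factor, or those of Theorem 4.2(ii) hold for every factor and $T\lambda^{-m}\to0$. Let the errors be independent over time, with $\Sigma_e\succeq c_0I$, and let $\lambda\to\infty$. Take a deterministic $u\in\mathbb R^{d_k}$ such that $u_\perp=(I-a_{ik}a_{ik}^\top)u$ has unit norm and $d_k|u^\top a_{ik}|=o(\sqrt{\lambda_iT})$.

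(i) There is a scale $\sigma=O_P(1)$, random only through the first block and the draws, such that $\sigma^2\ge c_0$ and

$$\sqrt{n\lambda_i}\;\sigma^{-1}u^\top(\hat a_{ik}-a_{ik})\xrightarrow{d}N(0,1).$$

(ii) Split $I_2$ into a fixed number $G\ge2$ of equal consecutive parts. Run Algorithm 2 on each part, with the same initialization and draws. If $\bar X$ and $s_X$ are the sample mean and standard deviation of the $G$ values of $u^\top\hat a_{ik}$, then

$$\sqrt G\,(\bar X-u^\top a_{ik})/s_X\xrightarrow{d}t_{G-1}.$$

Part (ii) uses the grouping device of Ibragimov and Müller (2010). In practice it suffices to align the $G$ signs with one another. The condition on $u^\top a_{ik}$ follows from Assumption 4.3 if $|u^\top a_{ik}|\lesssim\sqrt d/d_k$. This covers the coordinates of a loading vector whose entries are $O(d_k^{-1/2})$.

Finally, we show that the condition in Theorem 4.2(i) is necessary. Fix a centered law for $F$ with $\Sigma_F\succ0$. Let $\mathcal P(\bar\lambda)$ consist of the models in which:

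- the $F_t$ are i.i.d. with this law;
- the errors are i.i.d. $N(0,\Sigma_e)$ and independent of the factors, with $I/2\preceq\Sigma_e\preceq2I$;
- all $\lambda_j\in[\bar\lambda/2,2\bar\lambda]$, and all singular values of the $A_k$ are at least $1/2$.

**Theorem 4.4.** Let $\min_\ell d_\ell\ge\max(r,2)$, $\bar\lambda\ge1$ and $\bar\lambda T\ge d_k$. There is $c>0$, depending only on the law of $F$, such that any estimated unit vectors $\tilde a_1,\dots,\tilde a_r$ satisfy

$$\sup_{\mathcal P(\bar\lambda)}\mathbb P\Big(\min_j\mathrm{dist}(\tilde a_j,a_{ik})\ge c\Big\{\sqrt{\frac{d_k}{\bar\lambda T}}+\frac{\mathbf 1\{i\text{ is masked}\}}{\bar\lambda}\Big\}\Big)\ge\frac14.$$

For $\gamma>1$ and under the strength condition, Theorems 4.1, 4.2(i) and 4.4 show that the expression in braces is the minimax rate.

**Remark 4.3.** For a masked factor, the proof gives two models with the same law of the data and a unit vector $u$ such that $u^\top a_{ik}=0$ in one and $|u^\top a_{ik}|\asymp1/\lambda$ in the other. A centered normal limit at scale $(\lambda T)^{-1/2}$ can hold in both only if $T/\lambda\to0$. The condition $T/(d_k\lambda)\to0$ in Theorem 4.4(i) of CHY therefore has to be strengthened if that theorem is to cover all error covariances.

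## 5 Conclusion

In CP tensor factor models with light-tailed factors, the floor $1/\lambda$ is irreducible exactly for the masked factors. All other loading vectors can be estimated at the rate available with observed factors.

Unlike CHY, we keep $r$ fixed, and we state bounds in probability rather than with polynomially small failure probabilities. Our constants depend on the factor law and are not uniform near masked laws. The grid grows exponentially with $r$, and we have not studied finite-sample performance. Diverging rank, efficient variances and an exact condition for $\gamma\le1$ remain open.

## Appendix A: Proofs of Main Theorems

By $\beta$-mixing, the joint law of the errors in $I_1$ and $I_2$ is within total variation $o(1)$ of the product of its marginals. We therefore treat the two error blocks as independent. Let $\mathcal H$ be generated by all the factors, the errors in $I_1$ and the draws. We work on the event of Lemma B.1, where $\bar A_k=U_k^\top A_k$ has singular values in $[c,C]$.

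On the open set $\Omega_m=\{\omega\in\mathbb R^r:M_F(z\omega)\ne0\text{ for all }z\in Z_m\}$, define the continuous function

$$\Psi_m(\omega)=\mathcal D_m\big[\nabla M_F(z\omega)/M_F(z\omega)\big].$$

Call $j$ *active* if the $j$th entry of $\Psi_m$ is not identically zero. Lemma B.2 gives

$$\hat\theta(v)=AW\hat\chi(v)+\Delta(v),\qquad\hat\chi(v)=\chi(v)+O_P(T^{-1/2}),\qquad\chi(v)=\rho(v)\Psi_m(Qv),\tag{A.1}$$

where $\chi(v)$ is bounded and $\mathcal H$-measurable. Put

$$\epsilon=\max_v\|\Delta(v)\times_{\ell\le K}U_\ell^\top\|_F,\qquad\epsilon_k=\max_v\|\Delta(v)\times_{\ell\ne k}U_\ell^\top\|_F\ge\epsilon.$$

The same lemma gives

$$\epsilon\le C\lambda^{-m/2}+O_P(T^{-1/2}),\qquad\epsilon_k\le C\lambda^{-m/2}+O_P(\sqrt{d_k/T}).\tag{A.2}$$

For a pair of draws, let $\alpha_j=\{\sum_vp_{0v}\chi_j(v)\}\prod_{\ell\ge3}a_{j\ell}^\top U_\ell p_\ell$. Define $\beta_j$ likewise from $q$, and define $\hat\alpha_j,\hat\beta_j$ using $\hat\chi$. Uniformly over draws,

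$$N^p=\bar A_1(\mathrm{diag}(\hat\alpha)W+E^p)\bar A_2^\top,\qquad N^q=\bar A_1(\mathrm{diag}(\hat\beta)W+E^q)\bar A_2^\top,\tag{A.3}$$

with $\|E^p\|,\|E^q\|\le C\epsilon$.

For $g,h\in\mathbb R^r$, write $\xi=W\bar A_2^\top h$ and $\xi'=W\bar A_1^\top g$. Suppose $\|g\|,\|h\|\le C$ and $|\xi_i|,|\xi_i'|\ge cw_i$, and substitute (A.1) into (2). The coefficient of $a_{ik}$ has modulus at least $cw_i|\hat\beta_i|$. The coefficient of each other $a_{jk}$ contains $\xi_j$ or $\xi_j'$, because mode 1 or mode 2 is contracted. The remainder has norm at most $C\epsilon_k$. So the normalized vector $\hat a$ satisfies

$$\mathrm{dist}(\hat a,a_{ik})\le\frac C{w_i|\hat\beta_i|}\Big\{\epsilon_k+\sum_{j\ne i}\max_v|\hat\chi_j(v)|\,(|\xi_j|+|\xi_j'|)\Big\}.\tag{A.4}$$

**Proof of Theorem 4.1.** Take $m=1$, and put

$$\Pi=\prod_j|\beta_j|\prod_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)^2.$$

By (A.3), $\det(N^p-\tau N^q)$ equals $\det(\bar A_1W\bar A_2^\top)$ times a polynomial whose coefficients are within $C/\lambda+o_P(1)$ of those of $\prod_j(\alpha_j-\tau\beta_j)$. The score is the modulus of a homogeneous polynomial in the coefficients. Up to a factor common to all draws, it is therefore uniformly within $C/\lambda+o_P(1)$ of $\Pi$.

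By Lemmas B.3(i) and B.4, each pair has $\Pi\ge c$ with probability at least $1/2$, given the data. For large $C_*$, the selected pair thus has $\Pi\ge c/2$ w.h.p. Hence $|\beta_j|\ge c$, and the ratios $\tau_j=\alpha_j/\beta_j$ are bounded and at least $c$ apart.

The roots $\hat\tau_j$ are the eigenvalues of

$$(\mathrm{diag}(\hat\beta)+E^qW^{-1})^{-1}(\mathrm{diag}(\hat\alpha)+E^pW^{-1}).$$

This real matrix is within $C\epsilon\lambda^{-1/2}+o_P(1)$ of $\mathrm{diag}(\tau_j)$. Its Gershgorin discs are disjoint. So the roots are real and simple, and we label them by the nearby $\tau_j$.

For a right null vector $h$ at $\hat\tau_i$, (A.3) gives

$$(\hat\alpha_j-\hat\tau_i\hat\beta_j)\xi_j=-\big[(E^p-\hat\tau_iE^q)\bar A_2^\top h\big]_j.\tag{A.5}$$

For $j\ne i$, the multiplier on the left has modulus at least $c$. If $\|h\|=1$, then also $\|W^{-1}\xi\|\ge c$, and so

$$\max_{j\ne i}|\xi_j|\le C\epsilon,\qquad|\xi_i|\ge cw_i.\tag{A.6}$$

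Transposition gives the same bounds for $\xi'$. Now apply (A.4) and (A.2). ∎

**Proof of Theorem 4.2.**

*Step 1: the feasible set.* The preceding proof shows that, w.h.p., $\|\bar Nh\|\asymp\|W\bar A_2^\top h\|$ for all $h$. It also shows that $\bar\xi=W\bar A_2^\top\bar h_i$ has $|\bar\xi_i|\ge cw_i$, and $|\bar\xi_j|\le C\lambda^{-1/2}+o_P(1)$ for $j\ne i$. For large $C_*$, every feasible $h$ in Algorithm 2 therefore satisfies

$$\|h\|\le C,\qquad|\xi_i|\ge cw_i,\qquad\max_{j\ne i}|\xi_j|\le C.\tag{A.7}$$

The vector $h^*$ defined by $W\bar A_2^\top h^*=\bar\xi_i\iota_i$ satisfies $\|\bar N(h^*-\bar h_i)\|\le1/2$, so it is feasible.

*Step 2: the minimizer.* From now on, all quantities refer to order $m$ and the new draws. Taking $h=h^*$ and $(s_1,s_2)\perp(\hat\alpha_i,\hat\beta_i)$ shows that the minimum is at most $C\epsilon$. By (A.3) and (A.7), any minimizer satisfies

$$|s_1\hat\alpha_j+s_2\hat\beta_j|\,|\xi_j|\le C\epsilon\qquad\text{for all }j.\tag{A.8}$$

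By Lemma B.3, $u^\top\Psi_m\not\equiv0$ for all $u\in\mathcal S_i$. So $i$ is active, and $\{i,j\}$ is separated in the sense of Lemma B.4 for every active $j\ne i$. With limiting probability arbitrarily close to one for small $\eta>0$, we thus have $|\hat\beta_i|\ge\eta$ and, for all such $j$,

$$\eta\le|\hat\alpha_i\hat\beta_j-\hat\alpha_j\hat\beta_i|\le C|s_1\hat\alpha_i+s_2\hat\beta_i|+C|s_1\hat\alpha_j+s_2\hat\beta_j|.$$

The second inequality holds because determinants are invariant under rotation. By (A.7) and (A.8), the first term on the right is at most $C\epsilon/w_i$.

If $C\epsilon/w_i>\eta/2$, then trivially $\mathrm{dist}(\hat a_{ik},a_{ik})\le1\le2C\epsilon/(\eta w_i)$. Otherwise, (A.8) gives $|\xi_j|\le C\epsilon/\eta$ for every active $j\ne i$. For inactive $j$ we have $\chi_j=0$, so $\hat\chi_j(v)\xi_j=O_P(T^{-1/2})$ by (A.1) and (A.7). The same bounds hold for $\xi'$. By (A.4), in either case,

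$$\mathrm{dist}(\hat a_{ik},a_{ik})\le C\eta^{-2}w_i^{-1}\{\epsilon_k+O_P(T^{-1/2})\}.$$

Both parts follow from (A.2). ∎

**Proof of Theorem 4.3.** All factors are now active and all pairs are separated. By Lemma B.4, it suffices to work on the $\mathcal H$-measurable event where all $|\beta_j|$ and all $|\alpha_l\beta_j-\alpha_j\beta_l|$, $l\ne j$, exceed a fixed $\eta>0$. Constants may depend on $\eta$. Note that $\epsilon=O_P(T^{-1/2})$.

*Step 1: linearization.* The argument leading to (A.6) applies to the order-$m$ pencil. Its $i$th null vector, scaled to have $\xi_i=\bar\xi_i$, is feasible w.h.p. The minimum in Algorithm 2 is thus zero. By (A.6) and (A.7), every minimizer is a multiple of this null vector.

Rescale so that $\xi_i=\xi_i'=w_i$. For $\ell=1,2$, put $b_{j\ell}=U_\ell\bar A_\ell^{-\top}\iota_j$. Then $\hat b_\ell-b_{i\ell}$ is $O_P(T^{-1/2})$ and lies in the range of $U_\ell$. Define the $d_1\times d_2$ matrix

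$$\Delta^p=\sum_vp_{0v}\Delta(v)\times_{\ell\ge3}(U_\ell p_\ell)^\top,$$

and define $\Delta^q$ likewise. By (A.5), for $j\ne i$,

$$\hat\beta_j\xi_j=-\frac{b_{j1}^\top(\Delta^p-\tau_i\Delta^q)b_{i2}}{\tau_j-\tau_i}+o_P(T^{-1/2}).$$

Divide (2) by the coefficient of $a_{ik}$, and write the result as $a_{ik}+\delta$. Then $\|\delta\|=O_P(\sqrt{d_k/(\lambda_iT)})=o_P(1)$. By Lemma B.2, $\Delta(v)$ contracted with $u_\perp$ in mode $k$ and with $U_\ell$ in the other modes is $O_P(T^{-1/2})$. Therefore

$$w_iu_\perp^\top\delta=\mathcal L(\Delta)+o_P(T^{-1/2}),$$

where, for $k=1$,

$$\mathcal L(\Delta)=\frac1{\beta_i}\Big\{u_\perp^\top\Delta^qb_{i2}-\sum_{j\ne i}\frac{u_\perp^\top a_{j1}}{\tau_j-\tau_i}\,b_{j1}^\top(\Delta^p-\tau_i\Delta^q)b_{i2}\Big\}.$$

The case $k=2$ is symmetric. For $k\ge3$, the other components enter through $\xi_j\xi_j'/w_j=O_P(1/T)$, and

$$\mathcal L(\Delta)=\frac{a_{ik}^\top U_kq_k}{\beta_i}\sum_vq_{0v}\,\Delta(v)\times_1b_{i1}^\top\times_2b_{i2}^\top\times_ku_\perp^\top\times_{\ell\ge3,\,\ell\ne k}(U_\ell q_\ell)^\top.$$

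In each case, $\mathcal L(\Delta)=\sum_v\pi_v^\top\Delta(v)$ for $\mathcal H$-measurable vectors with $\|\pi_v\|\le C$. Since $|1-a_{ik}^\top\hat a_{ik}|\le\|\delta\|^2$, the condition on $u^\top a_{ik}$ gives

$$w_iu^\top(\hat a_{ik}-a_{ik})=\mathcal L(\Delta)+o_P(T^{-1/2}).$$

*Step 2: the leading term.* We use (B.3). The term $\mathcal D_m\nu$ is $o(T^{-1/2})$. Replacing $\hat\rho/\hat M$ by $\rho/(M_FM_e)$ costs $O_P(1/T)$.

Because $\lambda\to\infty$, the variable $\pi_v^\top(e_t-\nu)e^{\zeta^\top B^\top e_t}/M_e$ differs from $\pi_v^\top e_t$ by a conditionally centered variable whose $L^2$ norm is $o(1)$, uniformly in $\zeta=zv$. This remains true if the first variable uses the truncated errors of Lemma B.2. By (B.2),

$$\mathcal L(\Delta)=\frac1n\sum_{I_2}H(F_t)^\top e_t+o_P(T^{-1/2}),\qquad H(f)=\sum_v\rho(v)\,\mathcal D_m\Big[\frac{e^{zv^\top Q^\top f}}{M_F(zQv)}\Big]\pi_v.$$

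Let $\sigma^2=\mathbb E_F\{H(F)^\top\Sigma_eH(F)\}\le C$, where only $F$ is integrated out.

*Step 3: nondegeneracy.* Let $\dot a$ be the unit tensor $a_{i1}\otimes\cdots\otimes a_{iK}$ with $a_{ik}$ replaced by $u_\perp$. Substitute $\Delta(v)=\chi_i(v)\dot a$ into the formulas for $\mathcal L$. The result is $1$, because $\alpha_i-\tau_i\beta_i=0$. Also $\mathbb E_F\{f_iH(F)\}=\sum_v\chi_i(v)\pi_v$. Thus $\mathbb E_F\{f_i\,\dot a^\top H(F)\}=1$. The Cauchy–Schwarz inequality gives $\mathbb E_F\|H(F)\|^2\ge1$, and so $\sigma^2\ge c_0$.

*Step 4: the limit.* Given $\mathcal H$, the summands $H(F_t)^\top e_t$ are independent and centered. Their variances are bounded mixtures of exponentials $e^{\omega^\top F_t}$. By (B.1), their average variance is $\sigma^2+o_P(1)$ and their average fourth moment is $O_P(1)$. Lyapunov's theorem proves (i).

The same expansion, with the same $H$, holds on each of the $G$ parts. The $G$ leading terms are conditionally independent, so their standardized versions converge jointly to independent standard normals. The continuous mapping theorem proves (ii). ∎

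**Proof of Theorem 4.4.** Start from orthonormal $A_\ell$, $\lambda_j=\bar\lambda$ and $\Sigma_e=I$. The norms of perturbed loadings are absorbed into the $w_j$. For small $\varepsilon$, the perturbed loadings and strengths below satisfy the constraints of $\mathcal P(\bar\lambda)$. It suffices to prove the bound for each term separately.

*First term.* The unit ball of $a_{ik}^\perp$ contains a $1/(4r)$-separated set of $N\ge(4r)^{d_k-1}$ points $x$. Replace $a_{ik}$ by $a_{ik}+\varepsilon x$, with $\varepsilon=c'\sqrt{d_k/(\bar\lambda T)}$. The resulting directions are at least $c\varepsilon$ apart. So $r$ vectors can be within $c\varepsilon/3$ of at most $r$ of them.

Even with observed factors, the pairwise Kullback–Leibler divergences are at most $2T\bar\lambda\varepsilon^2$. Fano's inequality for lists of size $r$ bounds the average success probability by

$$\frac{2c'^2d_k+\log2}{\log(N/r)}\le\frac{2c'^2d_k+\log2}{(d_k-1)\log4}\le\frac34$$

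for small $c'$.

*Second term.* Let $u\in\mathcal S_i$ be a Gaussian direction, with residual $S$. Then $u^\top S=0$, and $F-S$ is centered Gaussian and independent of $S$. Call its covariance $\Gamma$. There are two cases.

- If $u$ is supported on $\{i\}$, then $S_i=0$. Replace $a_{ik}$ by $a_{ik}+\varepsilon x$ for a unit vector $x\perp a_{ik}$.
- If $K=2$ and $u$ has support $\{i,j\}$, take $k=1$ by symmetry. Replace $a_{i1}$ by $a_{i1}+\varepsilon a_{j1}$, and $a_{j2}$ by $a_{j2}+\varepsilon(u_j/u_i)a_{i2}$.

Let $\Xi_\varepsilon$ be the resulting matrix $AW$. In both cases $\Xi_\varepsilon S=\Xi_0S$. In the second case, this is because the difference equals $\varepsilon\bar\lambda^{1/2}(S_i+u_jS_j/u_i)\,a_{j1}\otimes a_{i2}=0$.

Take the error covariance

$$\Sigma_\varepsilon=I+\Xi_0\Gamma\Xi_0^\top-\Xi_\varepsilon\Gamma\Xi_\varepsilon^\top.$$

It is within $C\bar\lambda\varepsilon$ of $I$, so it is admissible for $\varepsilon\le c'/\bar\lambda$. The law of $y_t=\Xi_0S_t+\{\Xi_\varepsilon(F_t-S_t)+e_t\}$ does not depend on $\varepsilon$.

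Choose $2r$ equally spaced values of $\varepsilon$ in $[0,c'/\bar\lambda]$. The corresponding directions $a_{ik}$ are at least $c/\bar\lambda$ apart. Any $r$ vectors miss at least half of them by $c/(3\bar\lambda)$ or more. So one of these models has failure probability at least $1/2$. ∎

## Appendix B: Technical Lemmas

We use the following standard results.

- **Schur.** For positive semidefinite $P$ and $P'$, the entrywise product satisfies $\lambda_{\min}(P\circ P')\ge\lambda_{\min}(P)\min_jP'_{jj}$.
- **Davydov.** $|\mathrm{Cov}(X,Y)|\le C\alpha^{1/2}\|X\|_4\|Y\|_4$, where $\alpha$ is the strong mixing coefficient between $X$ and $Y$.
- **Matrix Chernoff** (Tropp, 2012). Let $X_t$ be independent positive semidefinite $d\times d$ matrices with $\|X_t\|\le D$. Then $\mathbb P(\|\sum X_t\|\ge x)\le de^{-x/D}$ for $x\ge e^2\|\sum\mathbb EX_t\|$.
- **Marcinkiewicz** (1939). If a moment generating function is the exponential of a polynomial, that polynomial has degree at most two.

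**Lemma B.1.** W.h.p., $\hat\lambda_r\asymp\lambda$, $\|B\|\le C\lambda^{-1/2}$ and $\sigma_r(U_k^\top A_k)\ge c_0/2$. Moreover, the singular values of $Q$ lie in a compact subinterval of $(0,\infty)$ that depends only on the law of $F$.

*Proof.* Let $Y=AW\mathbf F+\mathbf E$ collect the observations in $I_1$ as columns. Minkowski's inequality gives $(\mathbb E\|e_t\|^l)^{1/l}\le C\sqrt d\,l^{1/\vartheta}$ for $l\ge2$. Taking $l=2\log T$ shows that $\max_t\|e_t\|^2\le D:=Cd(\log T)^{2/\vartheta}$ w.h.p.

Split $I_1$ into $s=\lceil C\log T\rceil$ arithmetic progressions of step $s$. Their total variation distances from i.i.d. samples sum to $o(1)$. Apply matrix Chernoff to $e_te_t^\top\mathbf 1\{\|e_t\|^2\le D\}$ on each progression, and sum. W.h.p.,

$$\|\mathbf E\|^2\le C\{n+sD\log(dT)\}.$$

Hence $\delta_0:=\|\mathbf E\|/\sqrt{n\lambda}\le CC_*^{-1/2}$.

Since $\mathbf{FF}^\top/n\to\mathbb EFF^\top$ in probability and $\sigma_r(A)\ge c_0$ by Schur's inequality, Weyl's inequality gives $\hat\lambda_r\asymp\lambda$. The matrix $B^\top Y/\sqrt n$ has orthonormal rows and is within $C\delta_0$ of $Q^\top\mathbf F/\sqrt n$. This proves the claim about $Q$.

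The singular value decomposition of $Y$ shows that $(\hat u_1,\dots,\hat u_r)$ is within $C\delta_0$ of $AR$ for some $r\times r$ matrix $R$. Necessarily $\sigma_r(R)\ge c$. The matrix defining $U_k$ is then within $C\delta_0$ of $A_kV^\top$, where

$$V^\top V=(RR^\top)\circ\big(\mathop{\circ}_{\ell\ne k}A_\ell^\top A_\ell\big)\succeq cI.$$

Its $(r+1)$th singular value is at most $C\delta_0$. So $\|(I-U_kU_k^\top)A_k\|\le C\delta_0$, which is at most $c_0/2$ for large $C_*$. ∎

**Lemma B.2.** Let $m<\infty$, or let $m=\infty$ under the tail and strength conditions of Theorem 4.2(i). Then (A.1) holds with

$$\rho(v)=\Big(\min_{z\in Z_m}|M_F(zQv)M_e(zv)|-\frac1L\Big)_+,$$

where $M_e$ is defined below and $|M_e(zv)-1|\le1/2$. Terms with $\rho(v)=0$ are read as zero. For any $\mathcal H$-measurable matrix $P$ with $l$ orthonormal columns,

$$\|P^\top\Delta(v)\|\le C\lambda^{-m/2}+O_P(\sqrt{l/T}).$$

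*Proof.* For $t\in I_2$, put

$$M_e(\zeta)=\mathbb E[e^{\zeta^\top B^\top e_t}\mid\mathcal H],\qquad\nu(\zeta)=\mathbb E[e_te^{\zeta^\top B^\top e_t}\mid\mathcal H]/M_e(\zeta).$$

*Step 1: bias.* Let $m<\infty$. For $0\le s\le m$ we have $|M_e(\mathbf isv)-1|\le C\lambda^{-1/2}\le1/2$. For a unit vector $b$, the $j$th derivatives in $s$ of the numerator and denominator of $b^\top\nu(\mathbf isv)$ are at most $C\lambda^{-j/2}$. So the $m$th derivative of the ratio is at most $C\lambda^{-m/2}$. An $m$th difference is an average of $m$th derivatives, which gives $\|\mathcal D_m\nu(zv)\|\le C\lambda^{-m/2}$.

Let $m=\infty$. If $\vartheta\ge1$, then $\mathbb E[\exp(16L\|B^\top e_t\|)\mid\mathcal H]\le3/2$ for large $C_*$. If $\vartheta<1$, we obtain the same bound by replacing $e_t$ with $e_t\mathbf 1\{\|B^\top e_t\|\le1/(50L)\}$ on $I_2$. This changes the data with probability at most $CT\exp(-c\lambda^{\vartheta/2})=o(1)$. Given $\mathcal H$, it preserves stationarity, mixing and the moment bounds, and the present proof does not use centering.

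In both cases, $|M_e(zv)-1|\le1/2$ for $|z|\le2$. So $\nu(zv)$ is analytic on this disc, and $\mathcal D_\infty\nu(zv)=0$ by Cauchy's theorem.

*Step 2: two variance bounds.* Let $\omega$ range over a bounded subset of $\mathbf i\mathbb R^r$, or of $\mathbb C^r$ if $\gamma>1$. For any monomial $\phi$,

$$\sup_\omega\Big|\frac1n\sum_{I_2}\phi(F_t)e^{\omega^\top F_t}-\mathbb E\phi(F)e^{\omega^\top F}\Big|=O_P(T^{-1/2}).\tag{B.1}$$

Indeed, by Davydov's inequality, this difference and each of its derivatives in $\omega$ have second moment $O(1/n)$, locally uniformly. Sobolev's inequality on a ball then bounds the supremum.

Next, let $\varsigma_t$ be $\mathcal H$-measurable weights. Let $\psi(e_t)$ be conditionally centered with bounded conditional fourth moment, where $\psi$ may depend on $\mathcal H$. Davydov's inequality gives

$$\mathbb E\Big[\Big|\frac1n\sum_{I_2}\varsigma_t\psi(e_t)\Big|^2\,\Big|\,\mathcal H\Big]\le\frac C{n^2}\sum_{I_2}|\varsigma_t|^2.\tag{B.2}$$

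For independent errors, $C$ can be replaced by the conditional variance of $\psi(e_t)$. We use $\varsigma_t=\phi(F_t)e^{\zeta^\top Q^\top F_t}$, for which (B.1) makes the right side at most $C/n$ w.h.p.

*Step 3: the decomposition.* By (B.1) and (B.2), for $\zeta=zv$,

$$\hat M(\zeta)=M_F(Q\zeta)M_e(\zeta)+O_P(T^{-1/2}),$$

$$\frac1n\sum_{I_2}F_te^{\zeta^\top x_t}=\nabla M_F(Q\zeta)M_e(\zeta)+O_P(T^{-1/2}).$$

These bounds are uniform over $z\in Z_m$. For $m=\infty$, uniformity follows by integrating (B.2) over $|z|=2$ and applying Cauchy's formula. Hence $\hat\rho-\rho=O_P(T^{-1/2})$. W.h.p., if either weight is positive, then $|\hat M|$ and $|M_FM_e|$ are both at least $1/(2L)$ for all $z\in Z_m$.

The first identity in (A.1) holds exactly with

$$\hat\chi(v)=\hat\rho(v)\,\mathcal D_m\Big[\frac{n^{-1}\sum_{I_2}F_te^{zv^\top x_t}}{\hat M(zv)}\Big],$$

$$\Delta(v)=\hat\rho(v)\,\mathcal D_m\Big[\nu(zv)+\frac{n^{-1}\sum_{I_2}\{e_t-\nu(zv)\}e^{zv^\top x_t}}{\hat M(zv)}\Big].\tag{B.3}$$

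The claim about $\hat\chi$ follows from the two expansions. By the definition of $\nu$, the summands in (B.3) are conditionally centered. Apply (B.2) along each column of $P$, average over $Z_m$ and add the bias from Step 1. ∎

The next lemma shows that the contour integral loses only Gaussian directions.

**Lemma B.3.** Let $u\ne0$ satisfy $u^\top\Psi_m\equiv0$ on $\Omega_m$.

(i) If $m<\infty$, then $m\ge2$ and $u^\top F$ is Gaussian.

(ii) If $m=\infty$ and $\gamma>1$, then $u$ is a Gaussian direction.

*Proof.* (i) For small real $s$, let

$$\phi(s)=\frac{u^\top\nabla M_F(\mathbf isu)}{M_F(\mathbf isu)},\qquad D(s)=\sum_{j=0}^m(-1)^{m-j}\binom mj\phi(js).$$

Since $D(-s)=\overline{D(s)}$, the hypothesis at $\omega=\pm su$ gives $D(s)=0$. For $l\ge m$, the derivative $D^{(l)}(0)$ equals $\mathbf i^l$ times the $(l+1)$th cumulant of $u^\top F$ times the number of surjections from $l$ points onto $m$ points. So all cumulants of order above $m$ vanish.

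For $m=1$, this contradicts $\Sigma_F\succ0$. For $m\ge2$, the moments of $u^\top F$ are the derivatives at zero of the exponential of a polynomial. This entire function is then its moment generating function, and Marcinkiewicz's theorem applies.

(ii) *Step 1: the moduli of the zeros do not move.* Fix $\omega\in\mathbb R^r$. For real $s$, let $\varrho_1(s)\le\varrho_2(s)\le\cdots$ be the moduli of the zeros $z_j(s)$ of $z\mapsto M_F(z(\omega+su))$. Count them with multiplicity, and pad the list with $\infty$. By Hurwitz's theorem, each $\varrho_j$ is continuous with values in $(0,\infty]$.

On $\Omega_\infty$, $\Psi_\infty$ is the gradient of

$$J(x)=\frac1{2\pi}\int_0^{2\pi}\log|M_F(e^{\mathbf i\theta}x)|\,d\theta.$$

If $\varrho_N(s)<R<\varrho_{N+1}(s)$, Jensen's formula gives

$$J(R(\omega+su))=\sum_{j\le N}\log\{R/\varrho_j(s)\}.$$

The left side has zero derivative in $s$. So $\varrho_1\cdots\varrho_N$ is constant near any point where $\varrho_N<\varrho_{N+1}$.

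Suppose inductively that $\varrho_1,\dots,\varrho_{j-1}$ are constant. At a point $s_0$ with $\varrho_j(s_0)<\infty$, let $N$ be the last index with $\varrho_N(s_0)=\varrho_j(s_0)$. For $s$ near $s_0$,

$$\varrho_j(s)^{N-j+1}\le\varrho_j(s)\cdots\varrho_N(s)=\varrho_j(s_0)^{N-j+1}.$$

Thus every point is a local maximum of $\varrho_j$; this is trivial where $\varrho_j=\infty$. On any compact interval, the set of minimizers of $\varrho_j$ is then nonempty, closed and open. Hence $\varrho_j$ is constant.

*Step 2: high cumulants do not move.* The function $z\mapsto M_F(z(\omega+su))$ is entire of order at most $\gamma/(\gamma-1)$. By Hadamard's factorization, for each integer $l>\gamma/(\gamma-1)$, the $l$th cumulant of $(\omega+su)^\top F$ is the absolutely convergent sum

$$-(l-1)!\sum_jz_j(s)^{-l}.$$

By Step 1, this is bounded in $s$. It is also a polynomial in $s$, so it is constant. Let $\Lambda=\log M_F$ on $\mathbb R^r$. Since $\omega$ was arbitrary, the Taylor series of $\partial_u\Lambda$ at zero terminates. By real analyticity, $\partial_u\Lambda$ is a polynomial on $\mathbb R^r$.

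*Step 3: this polynomial is affine.* The map $s\mapsto\Lambda(\omega+su)-\Lambda(\omega)$ is a polynomial. It is also the cumulant generating function of $u^\top F$ under an exponentially tilted law. Marcinkiewicz's theorem gives

$$\Lambda(\omega+su)=\Lambda(\omega)+sP_1(\omega)+s^2P_2(\omega)/2,$$

where $P_1=\partial_u\Lambda$ and $P_2=\partial_u^2\Lambda>0$ are polynomials.

Restrict $\omega$ to a line $x\omega_0$, and let primes denote derivatives in $x$. Convexity in $(s,x)$ gives

$$P_2\,(\Lambda''+sP_1''+s^2P_2''/2)\ge(P_1'+sP_2')^2\qquad\text{for all }s,x.$$

Letting $s\to\infty$ yields $P_2P_2''/2\ge(P_2')^2$. If $P_2$ had degree $l\ge1$ in $x$, the leading coefficients would give $l(l-1)/2\ge l^2$, which is false. So $P_2$ is constant on the line. The inequality is then linear in $s$, which forces $P_1''=0$.

This holds on every line through the origin. Hence $P_2=u^\top\Sigma_Fu$ and $P_1(\omega)=u^\top\mathbb EF+u^\top\Sigma_F\omega$. Whenever $u^\top\Sigma_F\omega=0$, we obtain

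$$M_F(\omega+su)=M_F(\omega)\exp\big(s\,u^\top\mathbb EF+s^2u^\top\Sigma_Fu/2\big).$$

Every linear form of $S$ equals $\omega^\top F$ for such an $\omega$. So $u^\top F$ is Gaussian and independent of $S$. ∎

**Lemma B.4.** Call a pair $\{i,j\}$ *separated* if either:

(a) $u^\top\Psi_m\not\equiv0$ for every nonzero $u$ supported in $\{i,j\}$; or

(b) $K\ge3$ and both indices are active.

Let $L\ge L_0$. For each $\eta'>0$ there is $\eta>0$ with the following property. Given data in the event of Lemma B.1, with probability at least $1-\eta'$ a pair of draws has $|\beta_j|\ge\eta$ for all active $j$, and $|\alpha_i\beta_j-\alpha_j\beta_i|\ge\eta$ for all separated pairs.

*Proof.* Let $\mathcal U$ consist of the vectors $\iota_j$ with $j$ active and the unit vectors supported in pairs of type (a). This set is compact, and $u^\top\Psi_m\not\equiv0$ for each $u\in\mathcal U$. By continuity and compactness, there are $c>0$ and finitely many closed balls in $\Omega_m$ such that, for each $u\in\mathcal U$, $|u^\top\Psi_m|\ge c$ throughout one of the balls.

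Choose $L_0$ so that two conditions hold for all $L\ge L_0$. First, $Q\mathcal G$ meets every ball, for all $Q$ allowed by Lemma B.1. Second, $\min_{z\in Z_m}|M_F(z\omega)|\ge4/L$ on the balls. Then $\rho(v)\ge1/L$ whenever $Qv$ lies in a ball. So $\max_v|u^\top\chi(v)|\ge c/L$ for all $u\in\mathcal U$.

Put

$$\Gamma_j=(\chi_j(v))_{v\in\mathcal G}\otimes U_3^\top a_{j3}\otimes\cdots\otimes U_K^\top a_{jK}.$$

For active $j$, $\|\Gamma_j\|\in[c,C]$. For a separated pair, the matrix $(\Gamma_i,\Gamma_j)$ has smallest singular value at least $c$. This follows from Schur's inequality, using the preceding paragraph in case (a) and $\sigma_r(\bar A_3)\ge c$ in case (b).

Now $\beta_j$ and $\alpha_i\beta_j-\alpha_j\beta_i$ are multilinear forms in the drawn vectors. Their coefficient tensors are $\Gamma_j$ and $\Gamma_i\otimes\Gamma_j-\Gamma_j\otimes\Gamma_i$, which have fixed dimensions and norms in $[c,C]$. A nonzero multilinear form in independent uniform unit vectors is almost surely nonzero. By compactness of the set of coefficient tensors, the probability that its modulus is below $\eta$ tends to zero uniformly as $\eta\to0$. A union bound completes the proof. ∎
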